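# Lower bounds for Gaussian guiding of conditioned chemical reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a density-dependent chemical reaction process in a large volume $n$, with every reaction active along its fluid limit. Assume that $m$ linear combinations of the counts, independent modulo conservation laws, are observed exactly and lie within $O(\sqrt n)$ of their fluid values. Forward simulation with rejection then has relative variance of order $n^{m/2}$. We show that importance sampling with a Gaussian guiding function cannot improve this order, however it is tuned. This covers all log-quadratic guiding functions, as well as those derived from the chemical Langevin equation and the linear noise approximation. A log-polynomial guiding function gains at most a power of its degree. If the observed fluid path is not contained in a hyperplane, the bound for the scaled Brownian guide also holds for typical weights, and its usual tuning needs exponentially many samples. In contrast, the linear noise guide without restart and with a fixed noise covariance has tight weights, although their variance is at least doubly exponential in $n$.

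## 1. Introduction

Likelihood inference for a chemical reaction network from snapshots requires paths of a Markov jump process that agree with the data. Corstanje and van der Meulen (2023), henceforth CM, obtain such paths by modifying the reaction rates and reweighting. They prove that this is valid for several modifications derived from Gaussian densities. In this paper we ask how much these can save over the method they are meant to replace, which is to simulate the unconditioned process and discard the paths that miss the data.

### 1.1 Statistical problem

Let $X$ start at $x_0$ and make jumps $\xi_\ell$ at rates $\lambda_\ell(x)$. We observe $A=\{LX(T)=v\}$, where $L$ has $m$ rows. Write
$$h(t,x)=\mathbb P(A\mid X(t)=x),\qquad h_0=h(0,x_0),\qquad \mathbb P^h=\mathbb P(\,\cdot\mid A).$$
A guiding function $g$ defines a law $\mathbb P^g$ with rates $\lambda_\ell(x)g(t,x+\xi_\ell)/g(t,x)$. Guided paths carry the weight $W=d\mathbb P^h/d\mathbb P^g$, and $h_0W$ is computable. The average $\hat h$ of $h_0W$ over $N$ independent guided paths estimates the likelihood $h_0$ with relative variance $(\mathbb E^g[W^2]-1)/N$. Forward simulation is the case $g\equiv1$.

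We compare guides as the volume $n$ grows. Throughout, all reactions are active along the fluid limit and the observation is typical (Assumption 2.1).

### 1.2 Approach: delaying reactions

We fix the number of reactions of each type in each of finitely many time intervals. An identity then shows that a guide can reduce relative entropy by more than a constant only through the curvature of $\log g$ along the reaction vectors.

If $g$ is Gaussian, that curvature is also present far from the typical path. The conditioned process can get far from that path by delaying a fraction of its reactions. The entropy cost of the delay grows only logarithmically as the delayed reactions are packed closer to the deadline, whereas the guided rates respond exponentially. A moderate variance therefore forces the curvature to be small.

### 1.3 Related literature

Gaussian guides for jump processes were proposed by Fearnhead (2008), using the chemical Langevin equation (CLE), and by Golightly and Sherlock (2019), using the linear noise approximation (LNA). CM added a guide based on scaled Brownian motion and proved absolute continuity on path space. These papers compare efficiency numerically. Other proposals for reaction networks are given by Golightly and Wilkinson (2015), Rathinam and Yu (2023) and Ben Hammouda, Chupin and Tempone (2026).

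Glasserman and Wang (1997) showed that rare paths can ruin the variance of a natural importance sampler. Bounding a second moment through relative entropy, as we do in Lemma 3.1, is standard; see Dupuis and Wang (2004). Our passage from typical weights to sample sizes follows Chatterjee and Diaconis (2018).

The closest lower bounds concern particular proposals. Exponential tilting without state feedback has polynomially growing relative variance, which better proposals remove (Blanchet, Leder and Glynn, 2009; Li, Reimann, Schorlepp and Stadler, 2026). For diffusion bridges with multiplicative noise, the usual Gaussian proposals can have infinite variance (Ruzayqat and Awadelkarim, 2026). We know of no earlier large-volume bound that is uniform over all Gaussian guides for a reaction network.

### 1.4 Contribution

Under Assumption 2.1, we prove that the smallest second moment attainable with
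$$g(t,x)=\exp\left(-\tfrac12x^\top H(t)x+F(t)^\top x\right) \tag{1.1}$$
has the same order as that of forward simulation. The functions $H$ and $F$ are arbitrary and may depend on $n$ and on the data. The table summarises this and our other results. Starred rows also assume that the observed fluid path lies in no affine hyperplane.

| Guide | Typical $W$ under $\mathbb P^h$ | $\mathbb E^g[W^2]$ |
|---|---|---|
| None | order $n^{m/2}$ | order $n^{m/2}$ |
| Any guide (1.1), or a CLE or LNA guide | depends on the guide | $\ge cn^{m/2}$ |
| Brownian, any tuning* | $\ge cn^{m/2}$ | $\ge cn^{m/2}$ |
| Brownian, covariances $O(n)$* | $\ge e^{cn}$ | $\ge e^{cn}$ |
| LNA without restart, fixed noise covariance | $O(1)$ | $\ge\exp(e^{cn})$ |

The moment bounds extend to every order $p>1$. The bound for (1.1) also extends to log-polynomial guides and to several observation times.

### 1.5 Outline

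Section 2 describes the scaling, and Section 3 derives the curvature identity. Section 4 bounds moments of the weights, and Section 5 treats their typical size. A discussion follows. The appendices contain local estimates and the proofs for Section 5.

### 1.6 Frequently used notation

We write $s=T-t$. The letters $c,K$ denote positive constants that may change between occurrences. They may depend on the network, on the constants in the assumptions and on $p$, but not on $n$ or the guide. All statements are for $n$ above a threshold with the same dependence.

Put $\varphi(a,b)=a\log(a/b)-a+b$. We use the elementary inequalities
$$a\Big|\log\frac ab\Big|\le\varphi(a,b)+a,\qquad \frac b2-a\le\varphi(a,b),\qquad (\sqrt a-\sqrt b)^2\le\varphi(a,b)\le\frac{(a-b)^2}{b}. \tag{1.2}$$

Suppose the reaction counts have intensities $\nu_\ell$ under a non-explosive law $Q$, and $\tilde\nu_\ell$ under $\tilde Q$. By the likelihood formula for point processes (Jacod, 1975), the relative entropy is
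$$\mathcal H(Q\,|\,\tilde Q)=\mathbb E_Q\int_0^T\sum_\ell\varphi(\nu_\ell,\tilde\nu_\ell)\,dt. \tag{1.3}$$

## 2. Chemical reaction processes at large volume

There are $d$ species and $B$ reactions. Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_B\in\mathbb Z^d$, and let $R_\ell(t)$ count the reactions of type $\ell$ up to time $t$. Then $X=x_0+\Xi R$. We assume that $X$ is non-explosive. The rates, $x_0$ and $v$ depend on $n$.

**Assumption 2.1.**

(a) There are smooth positive functions $\beta_\ell$ on an open set $U\subset(0,\infty)^d$ such that $\lambda_\ell(x)=n\beta_\ell(x/n)+O(1)$, uniformly for $x/n$ in compact subsets of $U$.

(b) The equation $\dot z=\sum_\ell\beta_\ell(z)\xi_\ell$ has a solution $z:[0,T]\to U$ with $x_0=nz(0)+O(\sqrt n)$.

(c) $L$ is an integer $m\times d$ matrix and $L\Xi$ has rank $m\ge1$. Moreover, $v\in Lx_0+L\Xi\mathbb Z^B$ and $v=nLz(T)+O(\sqrt n)$.

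The rank condition says that conserved quantities have been dropped from the observation. Data generated by the model satisfy the last condition with probability close to one, if its implied constant is large.

**Example 2.2.** Parts (a) and (b) hold for classically scaled mass-action kinetics with positive initial concentrations, provided $z$ exists up to time $T$. This includes the death process and the enzyme model of CM. It also includes their gene expression model when the constant gene count is absorbed into a transcription rate proportional to $n$.

Fix a small $\delta>0$ such that the closed $3\delta$-neighbourhood of $z([0,T])$ lies in $U$. The *tube* is the set of $(t,x)$ with $|x-nz(t)|\le2\delta n$. In the tube,
$$cn\le\lambda_\ell(x)\le Kn,\qquad |\log\lambda_\ell(x+\xi_\ell)-\log\lambda_\ell(x)|\le K/n. \tag{2.1}$$

**Proposition 2.3.** Under Assumption 2.1, $cn^{-m/2}\le h_0\le Kn^{-m/2}$.

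The proof is in Appendix A.

## 3. Guided Markov processes

### 3.1 Moments of the weights

A *guide* is a family of measurable *tilts* $\theta_\ell(t,x)$, locally bounded in $t\in[0,T)$ for each $x$. A guiding function gives
$$\theta_\ell(t,x)=\log g(t,x+\xi_\ell)-\log g(t,x).$$
We keep the superscript $g$ for general tilts. Under $\mathbb P^g$ the rates are $\lambda^g_\ell=\lambda_\ell e^{\theta_\ell}$, and paths that explode are discarded. On paths with finitely many jumps, $\mathbb P^g$ has $\mathbb P$-density
$$\Lambda=\exp\Big(\sum_\ell\int_0^T\theta_\ell(t,X(t-))\,dR_\ell(t)-\sum_\ell\int_0^T(\lambda_\ell^g-\lambda_\ell)\,dt\Big).$$
Thus $W=\mathbf 1_A/(h_0\Lambda)$. For $p>1$, define
$$V_p=h_0^{-p}\,\mathbb E[\Lambda^{1-p}\mathbf 1_A]. \tag{3.1}$$
This equals $\mathbb E^g[W^p]$ if $\mathbb P^h\ll\mathbb P^g$, and is infinite otherwise. Forward simulation has $V_p=h_0^{1-p}$, which is of order $n^{(p-1)m/2}$.

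**Lemma 3.1.** If $Q(E)=1$ and $\mathcal H(Q\,|\,\mathbb P)<\infty$, then
$$\log\mathbb E[\Lambda^{1-p}\mathbf 1_E]\ge(p-1)\mathcal H(Q\,|\,\mathbb P^g)-p\,\mathcal H(Q\,|\,\mathbb P).$$

*Proof.* Let $D=dQ/d\mathbb P$. The expectation is at least $\mathbb E_Q[(D/\Lambda)^{p-1}D^{-p}]$. Apply Jensen's inequality. ∎

### 3.2 Pinning the reaction counts

Partition $[0,T]$ into intervals of length at most $\Delta$. A *channel* $j$ consists of a reaction $\ell(j)$ and one of these intervals, $I_j$. Let $J$ be the number of channels, and put
$$\bar r_j=n\int_{I_j}\beta_{\ell(j)}(z(t))\,dt.$$
Call $r\in\mathbb Z^J$ *admissible* if
$$\sum_jr_jL\xi_{\ell(j)}=v-Lx_0\qquad\text{and}\qquad|r-\bar r|\le K_0\sqrt n.$$

By Assumption 2.1, the integer solutions of this equation form a coset of a fixed lattice of rank $J-m$. Their affine span passes within $O(\sqrt n)$ of $\bar r$. For a large fixed $K_0$, there are therefore at least $cn^{(J-m)/2}$ admissible vectors. Let $E_r$ be the event that each channel $j$ fires exactly $r_j$ times. These events are disjoint subsets of $A$.

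A *pinned process* is specified by an admissible $r$ and positive probability densities $f_j$ on $I_j$. Channel $j$ fires at $r_j$ independent times with density $f_j$, independently of the other channels. We write $Q_r$ for the pinned process with $f_j\propto\beta_{\ell(j)}(z(\cdot))$.

Every pinned path satisfies $|X(t)-nz(t)|\le Kn\Delta+O(\sqrt n)$, with $K$ independent of $\Delta$. We fix $\Delta$ so that this is at most $\delta n$ for large $n$. Then $J$ is a constant, and no pinned path leaves the tube.

Fix a pinned process, a channel $j$ and an interior point $t$ of $I_j$. Drop the index $\ell(j)$, and set
$$u=\int_{I_j\cap(t,\infty)}f_j,\qquad \mu=r_jf_j(t).$$
The intensity $\nu$ of the channel is $f_j(t)/u$ times the number of its firings still to come. That number is $\mathrm{Bin}(r_j,u)$, so $\mathbb E\nu=\mu$. Let $X=X(t)$, and let $X^-$ be the state at time $t$ when one designated firing of channel $j$ is deleted.

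**Lemma 3.2 (Curvature identity).** For every function $\psi$ and every positive function $\tilde\lambda$ of the state,
$$\mathbb E[\nu\psi(X)]=\mu\,\mathbb E\psi(X^-), \tag{3.2}$$
$$\mathbb E\varphi(\nu,\tilde\lambda(X))=\mathbb E\varphi(\nu,\mu)+\mathbb E\varphi(\mu,\tilde\lambda(X))-\mu(1-u)\,\mathbb E\log\frac{\tilde\lambda(X^-)}{\tilde\lambda(X^-+\xi)}. \tag{3.3}$$
Furthermore,
$$\mathbb E\varphi(\nu,\mu)\le\mu\log\Big(1+\frac1{r_ju}\Big),\qquad \int_{I_j}\mathbb E\varphi(\nu,\mu)\,dt=\tfrac12\log n+O(1). \tag{3.4}$$

*Proof.* Each firing occurs after $t$ with probability $u$. Given that it does, $X$ has the law of $X^-$. This proves (3.2). We also have
$$\mathbb E\psi(X)=u\,\mathbb E\psi(X^-)+(1-u)\,\mathbb E\psi(X^-+\xi).$$
Now (3.3) follows by taking expectations in
$$\varphi(\nu,\tilde\lambda)=\varphi(\nu,\mu)+\varphi(\mu,\tilde\lambda)+(\nu-\mu)\log(\mu/\tilde\lambda).$$

The same conditioning gives
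$$\mathbb E\varphi(\nu,\mu)=\mu\,\mathbb E\log\frac{1+\mathrm{Bin}(r_j-1,u)}{r_ju},$$
and Jensen's inequality proves the first part of (3.4).

The channel is a Poisson process of intensity $\mu$, conditioned to have $r_j$ points. By (1.3), the integral in (3.4) therefore equals $-\log\mathbb P(\mathrm{Poi}(r_j)=r_j)$. Stirling's formula completes the proof. ∎

**Lemma 3.3.** Every pinned process $Q$ satisfies
$$\mathcal H(Q\,|\,\mathbb P)\le Kn\Big(1+\sum_j\int f_j\log^+f_j\Big). \tag{3.5}$$
Uniformly over admissible $r$, we have $\mathcal H(Q_r\,|\,\mathbb P)=\frac J2\log n+O(1)$.

*Proof.* Use (1.3) and (3.3) with $\tilde\lambda=\lambda$. The first term is given by (3.4), and the last integrates to $O(1)$ by (2.1). The middle term is at most $r_jf_j(K+\log^+f_j)+Kn$. This proves (3.5).

Under $Q_r$, we have $\mu=n\beta(z(t))+O(\sqrt n)$. The means and variances of the binomial counts give $\mathbb E|X(t)-nz(t)|^2\le Kn$. The middle term is then at most $\mathbb E[(\mu-\lambda)^2/\lambda]\le K$. ∎

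### 3.3 The gain from guiding

Under $Q_r$, define the *gain rate* of channel $j$ by
$$\gamma_j(t)=\mathbb E\varphi(\nu,\mu)-\mathbb E\varphi(\nu,\lambda^g(t,X)).$$
Since $\varphi\ge0$ and $\mu\le Kn$, Lemma 3.2 and (2.1) give two bounds:
$$\gamma_j(t)\le\mu\log\Big(1+\frac1{r_ju}\Big), \tag{3.6}$$
$$\gamma_j(t)\le\mu(1-u)\,\mathbb E\big[\theta(t,X^-)-\theta(t,X^-+\xi)\big]+K. \tag{3.7}$$
For a guiding function, the expression in square brackets is minus the second difference of $\log g$ along $\xi$.

**Proposition 3.4.** Suppose $\int_{I_j}\gamma_j\,dt\le\Gamma$ for every channel $j$ and every admissible $r$. Then
$$V_p\ge c\,\big(n^{m/2}e^{-J\Gamma}\big)^{p-1}.$$

*Proof.* By (1.3) and (3.4), $\mathcal H(Q_r\,|\,\mathbb P^g)\ge\frac J2\log n-J\Gamma-K$. Lemmas 3.1 and 3.3 give
$$\mathbb E[\Lambda^{1-p}\mathbf 1_{E_r}]\ge c\,n^{-J/2}e^{-(p-1)J\Gamma}.$$
Sum over the at least $cn^{(J-m)/2}$ admissible vectors, and use (3.1) and $h_0\le Kn^{-m/2}$. ∎

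## 4. Moment bounds for choices of $g$

### 4.1 Log-quadratic and log-polynomial choices

A guide has *degree at most $k$* if, for each $t$ and $\ell$, the tilt $\theta_\ell(t,\cdot)$ agrees in the tube with a polynomial of degree at most $k$. The guides (1.1) have degree at most one. They include the Brownian guides of CM, with or without observation noise, and the LNA guide without restart.

**Theorem 4.1.** Let Assumption 2.1 hold and let $p>1$. There is $c>0$ such that, for all large $n$, every $k\ge1$ and every guide of degree at most $k$,
$$V_p\ge c\,\big(n^{m/2}k^{-12J}\big)^{p-1}.$$

In particular, the infimum of $V_p$ over the guides (1.1) has order exactly $n^{(p-1)m/2}$, and $g\equiv1$ attains this order. Bounded relative variance requires the degree to grow like a positive power of $n$.

The proof uses Markov's inequality for polynomials (Borwein and Erdélyi, 1995). On an interval of length $l$, a polynomial $\pi$ of degree at most $k$ satisfies $\|\pi'\|_\infty\le2k^2l^{-1}\|\pi\|_\infty$. On $[0,1]$, it follows that $|\pi|\ge\|\pi\|_\infty/2$ on an interval of length $1/(4k^2)$. Hence
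$$\|\pi\|_\infty\le64k^4\int_0^1\alpha\,|\pi(\alpha)|\,d\alpha. \tag{4.1}$$

*Proof.* If $V_p>h_0^{-p}$, the claim follows from Proposition 2.3. Otherwise, Lemma 3.1 shows that every pinned process $Q$ satisfies
$$\mathcal H(Q\,|\,\mathbb P^g)\le\frac p{p-1}\,\mathcal H(Q\,|\,\mathbb P). \tag{4.2}$$
Fix $r$ and $j$. By Proposition 3.4, it suffices to prove $\int\gamma_j\,dt\le12\log k+K$.

*Step 1: the two ends of the interval.* Parametrise $I_j$ by the survival probability $u\in(0,1)$ under $Q_r$, so that $\mu\,dt=r_j|du|$. Put $u_0=(2k)^{-12}$. By (3.6), the range $u\le1/r_j$ contributes at most $\int_0^1\log(1+1/y)\,dy<2$. The range $u\ge u_0$ contributes at most $\int_{u_0}^1du/u=12\log(2k)$. It remains to treat $1/r_j\le u\le u_0$, if this range is nonempty.

*Step 2: bounding curvature by tilts at delayed states.* Fix $u$ in this range, and let $t$ be the corresponding time. For $w\in[0,1]$, let $X_w$ be the state at time $t$ when channel $j$ has fired $\mathrm{Bin}(r_j,1-w)$ times and the other channels behave independently as under $Q_r$. Define $X_w^-$ in the same way with $r_j-1$ in place of $r_j$. Set
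$$\Theta_u(w)=\mathbb E\theta(t,X_w),\qquad\Theta_u^-(w)=\mathbb E\theta(t,X^-_w),$$
$$\kappa_u(w)=r_j(1-w)\,\mathbb E\big[\theta(t,X_w^-)-\theta(t,X_w^-+\xi)\big].$$

The $i$th moment of a binomial law is a polynomial of degree at most $i$ in its parameter. So $\Theta_u$ and $\Theta_u^-$ are polynomials of degree at most $k$. Differentiating the binomial probabilities, and conditioning on one firing, gives respectively
$$\kappa_u=(1-w)\Theta_u',\qquad\Theta_u=\Theta_u^--\kappa_u/r_j.$$

Take supremum norms over $[u,u^{1/4}]$, an interval of length at least $u^{1/4}/2$. Markov's inequality gives
$$\|\kappa_u\|\le4k^2u^{-1/4}\big(\|\Theta_u^-\|+\|\kappa_u\|/r_j\big).$$
Since $4k^2u^{-1/4}/r_j\le4k^2u_0^{3/4}\le1/2$, we obtain $\|\kappa_u\|\le8k^2u^{-1/4}\|\Theta_u^-\|$.

Put $u_\alpha=(1-\alpha)u+\alpha u^{1/4}$. Applying (4.1) and $u^{1/2}\le(2k)^{-6}$ yields
$$\kappa_u(u)\le8u^{-3/4}\int_0^1\alpha\,|\Theta_u^-(u_\alpha)|\,d\alpha. \tag{4.3}$$

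*Step 3: bounding these tilts by entropy.* For $\alpha\in[0,1]$, let $Q^\alpha$ be obtained from $Q_r$ by replacing the survival function $u$ of channel $j$ with $u_\alpha$. The new density is
$$f_j\cdot\big(1-\alpha+\tfrac\alpha4u^{-3/4}\big).$$
By (3.5) and (4.2), both $\mathcal H(Q^\alpha\,|\,\mathbb P)$ and $\mathcal H(Q^\alpha\,|\,\mathbb P^g)$ are at most $Kn$, uniformly in $\alpha$.

Let $\nu$ be the intensity of channel $j$ under $Q^\alpha$. Since $\theta=\log(\lambda^g/\lambda)$, the first inequality in (1.2) gives
$$\nu|\theta|\le\varphi(\nu,\lambda^g)+\varphi(\nu,\lambda)+2\nu.$$
Together with (3.2), this implies
$$\frac{r_j}4\int_0^1\alpha u^{-3/4}|\Theta_u^-(u_\alpha)|\,du\le\int_{I_j}\mathbb E_{Q^\alpha}[\nu|\theta|]\,dt\le Kn.$$
Integrate over $\alpha$ and use (4.3) and $r_j\ge cn$. We find $\int_{1/r_j}^{u_0}\kappa_u(u)\,du\le K$. By (3.7), the remaining range contributes at most $K$ to $\int\gamma_j\,dt$. ∎

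### 4.2 Choices based on the chemical Langevin equation

When the mean of a Gaussian density is nonlinear in $x$, or its covariance depends on $x$, the tilts need not be polynomial. We treat these guides separately.

**Definition 4.2.** A *Langevin guide* is given in the tube by
$$g(t,x)=\mathcal N\big(v;\ Lx+ns\,\mathsf b(t,x/n),\ C+ns\,\mathsf a(t,x/n)\big).$$
Here $C$ is any positive semidefinite matrix. The functions $\mathsf b$ and $\mathsf a$ may depend on $n$. They and their first two spatial derivatives are bounded by a fixed $K_1$, and $\mathsf a$ is symmetric with $\mathsf a\succeq K_1^{-1}I$.

For mass-action kinetics, this includes the Euler guide of Fearnhead (2008), because $\sum_\ell\beta_\ell L\xi_\ell(L\xi_\ell)^\top$ is positive definite. For small $\delta$, it also includes the LNA guides with and without restart. Their means and covariances solve smooth differential equations, and equal $Lx$ and $C$ at $s=0$. The lower bound on $\mathsf a$ comes from the noise accumulated just before $T$.

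**Theorem 4.3.** Let Assumption 2.1 hold and let $p>1$. There are $c,\varepsilon_0>0$ such that, for all large $n$, every Langevin guide has the following properties.

(a) $V_p\ge c\,n^{(p-1)m/2}$.

(b) If $0<\varepsilon\le\varepsilon_0$ and $\lambda_{\min}(C)\le\varepsilon n$, then $\log V_p\ge n\,e^{c/\varepsilon}$.

In particular, a fixed positive definite $C$ gives $\log V_p\ge e^{cn/\lambda_{\min}(C)}$ for large $n$, and a singular $C$ gives $V_p=\infty$.

*Proof.* Write $y=v-Lx-ns\,\mathsf b$, $\Sigma=C+ns\,\mathsf a$ and $M=\Sigma^{-1}$. Up to a constant,
$$\log g=-\tfrac12y^\top My-\tfrac12\log\det\Sigma.$$
Let $\partial$ denote the derivative in $x$ along $\xi_\ell$, and put $\eta=L\xi_\ell$. In the tube,
$$|y|\le Kn,\qquad\partial y=-\eta+O(s),\qquad\partial^2y=O(1/n).$$
Since $\|M\|\le K/(ns)$, $\partial\Sigma=O(s)$ and $\partial^2\Sigma=O(s/n)$, we have, for $i=1,2$,
$$\|\partial^iM\|\le K\|M\|n^{-i},\qquad|\partial^i\log\det\Sigma|\le Kn^{-i}. \tag{4.4}$$
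Consequently $|\partial^2\log g|\le K(\|M\|+n^{-2})$.

If $\lambda_{\min}(C)>\varepsilon_0n$, this bound and (3.7) give $\gamma_j\le K/\varepsilon_0$. Proposition 3.4 then proves (a). Otherwise, (a) follows from (b) with $\varepsilon=\varepsilon_0$.

To prove (b), consider times with $s\in[\varepsilon,2\varepsilon]$. As quadratic forms, $M$ and $(C+n\varepsilon I)^{-1}$ are then comparable up to constants. The vectors $L\xi_\ell$ span $\mathbb R^m$. We can therefore choose one $\ell$ such that, throughout this part of the tube,
$$\eta^\top M\eta\ge c\|M\|\qquad\text{and}\qquad\|M\|\ge c/(n\varepsilon).$$

Let $j$ be the last channel of this reaction, and take $2\varepsilon_0<|I_j|$. For a constant $\alpha\in(0,1)$, obtain $Q$ from some $Q_r$ by replacing $f_j$ with
$$(1-\alpha)f_j+\alpha\varepsilon^{-1}\mathbf 1_{[T-\varepsilon,T]}.$$
By (3.5), $\mathcal H(Q\,|\,\mathbb P)\le Kn\log(1/\varepsilon)$.

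Fix $s\in[\varepsilon,2\varepsilon]$. Chebyshev's inequality for the remaining counts shows that, with $Q$-probability at least $1/2$,
$$y=\alpha r_j\eta+O(n\varepsilon+\sqrt n)$$
on the segment from $X(t)$ to $X(t)+\xi_\ell$. On this segment, (4.4) gives
$$\partial\log g\ge n\|M\|\big(c\alpha-K(\alpha^2+\varepsilon+n^{-1/2})\big)-K/n.$$

Choose first $\alpha$ and then $\varepsilon_0$ small. Integrating along the segment gives $\theta_\ell(t,X(t))\ge c_1/\varepsilon$ for a constant $c_1>0$. The second inequality in (1.2) now yields
$$\mathcal H(Q\,|\,\mathbb P^g)\ge cn\varepsilon e^{c_1/\varepsilon}-Kn.$$
By Lemma 3.1 and $h_0\le1$,
$$\log V_p\ge cn\varepsilon e^{c_1/\varepsilon}-Kn\log(1/\varepsilon).$$
This is at least $ne^{c_1/(2\varepsilon)}$ once $\varepsilon_0$ is small enough. ∎

### 4.3 Extension to multiple observations

Suppose we observe $L_iX(t_i)=v_i$ at finitely many fixed times $0<t_1<t_2<\cdots$, the last of which is $T$. Put $t_0=0$. We now require the tilts to be locally bounded only on each $[t_{i-1},t_i)$.

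**Corollary 4.4.** Let Assumption 2.1(a) and (b) hold, and let each observation satisfy (c) at its own time, with rank $m_i$. Then Proposition 2.3 and Theorem 4.1 hold with $m=\sum_im_i$.

*Proof.* Include the $t_i$ among the partition points. The constraints on $r$ form a block triangular system of rank $m$. It has an integer solution, since the cumulative counts at different $t_i$ can be chosen separately in $\mathbb Z^B$. The count of admissible vectors is therefore unchanged. The upper bound on $h_0$ follows by applying Lemma A.1 between successive observation times and using the Markov property. All other steps are the same. ∎

This covers the guides in Sections 4.2.1 and 5 of CM, which use all future observations.

## 5. Typical size of the weights

Large moments may be caused by paths that a simulation rarely sees. We next consider the size of $W$ under $\mathbb P^h$, which determines the sample size needed in probability. The theorems of this section are proved in Appendix B.

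### 5.1 The scaled Brownian guide

The guide in Section 4.2 of CM is
$$g(t,x)=\exp\big(-\tfrac12(v-Lx)^\top M(t)(v-Lx)\big),\qquad M(t)=(C+sLaL^\top)^{-1}. \tag{5.1}$$
We allow any $a$ with $LaL^\top\succ0$ and any $C\succeq0$, both depending on $n$. Define the strength of the guide by $\tau=n\|M(0)\|$.

**Theorem 5.1.** Let Assumption 2.1 hold, and suppose that $Lz([0,T])$ lies in no affine hyperplane of $\mathbb R^m$. There is $c_0>0$ with the following property. For each $\varepsilon>0$, there are $c_\varepsilon>0$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$, every guide (5.1) satisfies
$$\mathbb P^h(W\ge c_\varepsilon N^*)\ge1-\varepsilon,\qquad\text{where } N^*=n^{m/2}\exp\big(c_0\,n\min(\tau,1)^2\big).$$

For $m=1$, the extra hypothesis says only that $Lz$ is not constant.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1, take any sequence of guides (5.1) and draw $N=o(N^*)$ guided paths. Then $\hat h/h_0\to0$ in probability. Moreover, if one of these paths is selected by any rule, the total variation distance between its law and $\mathbb P^h$ tends to one.

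*Proof.* Let $E=\{W\ge c_\varepsilon N^*\}$. Then $\mathbb P^g(E)\le1/(c_\varepsilon N^*)$, so with probability tending to one no sampled path lies in $E$. On the other hand, $\mathbb P^h(E)\ge1-\varepsilon$ and $\mathbb E^g[W\mathbf 1_{E^c}]\le\varepsilon$. Both claims follow because $\varepsilon$ is arbitrary. ∎

CM suggest taking $a$ equal to the CLE diffusion matrix at $x_0$, with $C$ a small multiple of $LaL^\top$. Both matrices are then $O(n)$, so $\tau\ge c$ and $N^*\ge e^{cn}$. Even to match forward simulation in order, one needs $\lambda_{\min}(C+TLaL^\top)\ge cn^{3/2}$.

### 5.2 The linear noise guide

Let $b=\sum_\ell\beta_\ell\xi_\ell$, and let $G$ solve $\dot G=-G\,Db(z)$ with $G(T)=L$. Put $\zeta_\ell=G\xi_\ell$. The LNA guide without restart, linearised about $z$, is
$$g=(\det\Sigma)^{-1/2}\exp\big(-\tfrac12y^\top\Sigma^{-1}y\big), \tag{5.2}$$
where
$$y(t,x)=v-nLz(T)-G(t)(x-nz(t)),\qquad\Sigma(t)=C+n\int_t^T\sum_\ell\beta_\ell(z)\zeta_\ell\zeta_\ell^\top.$$

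**Theorem 5.3.** Let Assumption 2.1 hold, and use the guide (5.2) with a fixed $C\succ0$. For each $\varepsilon>0$, there is $K_\varepsilon$ such that $\mathbb P^h(W\le K_\varepsilon)\ge1-\varepsilon$ for all sufficiently large $n$.

Truncating the weights at $K_\varepsilon$ gives
$$\mathbb E^g|\hat h/h_0-1|\le\sqrt{K_\varepsilon/N}+2\varepsilon.$$
Thus a bounded number of samples suffices for fixed accuracy in probability. By Theorem 4.3, the same estimator has at least doubly exponential variance.

**Remark 5.4.** The hyperplane condition cannot be dropped from Theorem 5.1. Let two species each be produced at rate $n$, and take $x_0=(n,n)$, $L=(1,-1)$ and $v=0$. Then $Lz\equiv0$, and (5.2) has the same tilts as (5.1) with $a=nI$. Its weights are tight by Theorem 5.3.

## 6. Discussion

Under Assumption 2.1, tuning a Gaussian guide can reduce the variance of forward simulation by at most a constant factor. The guides still differ greatly in probability: the LNA guide needs boundedly many samples, whereas the Brownian guide is no better in order than forward simulation under the hyperplane condition. For the LNA guide, the variance comes from rare paths, so an empirical variance can be very misleading.

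The experiments of CM use moderate counts, but they are consistent with these bounds. In scenarios B and C of their enzyme example, both Gaussian guides have reported mean squared errors between $1.3\cdot10^{-3}$ and $2.3\cdot10^{-3}$ with $N=1000$. Forward simulation with the same $N$ has mean squared error at most $1/(4N)=2.5\cdot10^{-4}$.

Our results do not cover observations far from the fluid path, reactions whose rates are of smaller order than $n$, or algorithms that resample between observations. Nor do they cover the Poisson guide of CM, truncated tilts, or rates frozen between reactions. We have not tried to optimise the power of $k$ in Theorem 4.1.

## Appendix A. Proof of Proposition 2.3

We first regularise the process. Extend each $\beta_\ell$ from the closed $3\delta$-neighbourhood of $z([0,T])$ to a Lipschitz function on $\mathbb R^d$, bounded above and away from zero. When $x/n$ is outside that neighbourhood, replace $\lambda_\ell(x)$ by $n\beta_\ell(x/n)$. The regularised process lives on $\mathbb Z^d$ and agrees with the original until it leaves the tube.

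We use the Burkholder–Rosenthal inequality in the following form (see Lenglart, Lépingle and Pratelli, 1980). If a martingale $Z$ starts at zero, has jumps bounded by $K$ and satisfies $\langle Z\rangle_t\le Knt$, then for each $q\ge2$,
$$\mathbb E\sup_{t'\le t}|Z(t')|^q\le K_q(1+nt)^{q/2}. \tag{A.1}$$
With Gronwall's inequality, this shows that
$$\mathbb P(\Omega_n^c)=O(n^{-q})\text{ for every }q,\qquad\text{where }\Omega_n=\Big\{\sup_{t\le T}|X(t)-nz(t)|\le n^{3/5}\Big\}. \tag{A.2}$$
The two processes have the same law on $\Omega_n$, so (A.2) holds for both.

**Lemma A.1.** For the regularised process, every $x\in\mathbb Z^d$, $w\in\mathbb Z^m$ and $t\le T$,
$$\mathbb P_x(LX(t)=w)\le K(1+nt)^{-m/2}.$$

*Proof.* We use the method of Nash (1958). The count process on $\mathbb Z^B$ makes jumps $e_\ell$ at rates $\rho_\ell(y)=\lambda_\ell(x+\Xi y)$. Let $p_t$ be its transition kernel, and put $\sigma=(1+nt)^{1/2}$.

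The adjoint generator is the sum of two parts. The first is the generator of the chain with jumps $-e_\ell$ at rates $\rho_\ell(y-e_\ell)$, whose kernel we call $\hat p_t$. The second is the potential
$$V(y)=\sum_\ell\big(\rho_\ell(y-e_\ell)-\rho_\ell(y)\big),\qquad|V|\le K.$$
The Feynman–Kac formula gives $p_t(y,y')\le K\hat p_t(y',y)$.

Let $f_t$ be a row or a column of $p_t$. Then $\|f_t\|_1\le K$, and summation by parts gives
$$\frac d{dt}\|f_t\|_2^2=-\sum_{y,\ell}\rho_\ell(y)\big(f_t(y+e_\ell)-f_t(y)\big)^2+\sum_yV(y)f_t(y)^2.$$
The Nash inequality on $\mathbb Z^B$ states that $\|f\|_2^{2+4/B}\le K\|\nabla f\|_2^2\|f\|_1^{4/B}$. Since $\rho_\ell\ge cn$, it yields
$$\frac d{dt}\|f_t\|_2^2\le-cn\|f_t\|_2^{2+4/B}+K\|f_t\|_2^2.$$
Integrating gives $\|f_t\|_2^2\le K\sigma^{-B}$. By the semigroup property and Cauchy–Schwarz, $p_t\le K\sigma^{-B}$.

Let $\Phi_t$ be the flow of $\dot y_\ell=n\beta_\ell((x+\Xi y)/n)$. It is $K$-Lipschitz for $|t|\le T$. By (A.1) and Gronwall's inequality, the two chains deviate from $\Phi_t$ and $\Phi_{-t}$, respectively, by $O(\sigma)$ in every $L^q$.

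Put $D=|y-\Phi_t(0)|$. Every point is at distance at least $cD$ from $\Phi_{t/2}(0)$ or from $\Phi_{-t/2}(y)$. Split the Chapman–Kolmogorov sum at time $t/2$ accordingly. In each part, bound one factor by $K\sigma^{-B}$ and sum the other using the moment bound. This gives
$$p_t(0,y)\le K\sigma^{-B}(1+D/\sigma)^{-B-1}.$$

The set $\{y\in\mathbb Z^B:L\Xi y=w-Lx\}$ has at most $Kl^{B-m}$ points in any ball of radius $l\ge1$. Summing over it gives $K\sigma^{-m}$. ∎

*Proof of Proposition 2.3.* The upper bound follows from Lemma A.1 and (A.2). For the lower bound, Jensen's inequality and Lemma 3.3 give
$$\mathbb P(E_r)\ge\exp(-\mathcal H(Q_r\,|\,\mathbb P))\ge cn^{-J/2}.$$
Sum over the admissible vectors. ∎

## Appendix B. Proofs for Section 5

By (A.2) and Proposition 2.3, regularisation changes $h_0$ by a factor $1+o(1)$ and $\mathbb P^h$ by $o(1)$ in total variation. It does not change $\Lambda$ on $\Omega_n$, and $\mathbb P^h(\Omega_n)\to1$. We therefore work with the regularised process. Let $Y(s)$ be the number of reactions in $(T-s,T]$.

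**Lemma B.1.** Let $E$ depend only on the path on $[T-s,T]$, and put $\pi=\sup_x\mathbb P(E\mid X(T-s)=x)$. Then
$$\mathbb P^h(E)\le K(1+ns)^{m+1}\sqrt\pi.$$

*Proof.* For $s>T/2$, use $\mathbb P^h(E)\le\pi/h_0$. Now let $s\le T/2$. On $A\cap\{Y(s)=i\}$, we have $|LX(T-s)-v|\le Ki$. By Lemma A.1, the latter event has probability at most $K(1+i)^mn^{-m/2}$.

From any starting state, $Y(s)$ is stochastically dominated by $\mathrm{Poi}(Kns)$. The Markov property and Cauchy–Schwarz give
$$\mathbb P(A\cap E)\le Kn^{-m/2}\sqrt\pi\sum_{i\ge0}(1+i)^m\,\mathbb P(\mathrm{Poi}(Kns)\ge i)^{1/2}.$$
The sum is at most $K(1+ns)^{m+1}$. Divide by $h_0$. ∎

**Lemma B.2.** The conditioned rates $\lambda^h_\ell(t,x)=\lambda_\ell(x)h(t,x+\xi_\ell)/h(t,x)$ satisfy
$$\mathbb E^h\int_0^T\sum_\ell|\lambda^h_\ell-\lambda_\ell|\,dt\le K\sqrt n.$$

*Proof.* Formula (1.3), applied up to time $t$, gives
$$\mathbb E^h\int_0^t\sum_\ell\varphi(\lambda_\ell^h,\lambda_\ell)=\mathbb E^h\log\frac{h(t,X(t))}{h_0}.$$
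Let $H_i$ be the contribution to the left side from times with $s\in[2^{-i-1}T,2^{-i}T]$. Lemma A.1 and Proposition 2.3 give $H_i\le K(1+i)$. Also, $\sum_iH_i\le\log(1/h_0)\le K\log n$.

By (1.2), $|a-b|\le\varphi(a,b)+2\sqrt{b\,\varphi(a,b)}$. By Cauchy–Schwarz, the expectation in the lemma is therefore at most
$$\sum_{i\ge0}\Big(H_i+K\sqrt{n2^{-i}H_i}\Big)\le K\sqrt n.\qquad∎$$

*Proof of Theorem 5.1.* By Proposition 2.3, it suffices to show that
$$\log\Lambda\le K_\varepsilon-c_0n\min(\tau,1)^2$$
with $\mathbb P^h$-probability at least $1-\varepsilon$. With $\eta_\ell=L\xi_\ell$ and $y=v-Lx$, we have
$$\theta_\ell=\eta_\ell^\top My-\tfrac12\eta_\ell^\top M\eta_\ell,\qquad M(0)\preceq M(t)\preceq\frac Ts\,M(0). \tag{B.1}$$
Put $\omega_\ell=e^{\theta_\ell/2}-1$. Let $\Lambda_t$ be the likelihood ratio up to time $t$.

*Step 1: the tilt along the fluid path.* Let $e$ be a unit eigenvector for the largest eigenvalue of $M(0)$. By the hyperplane condition, compactness of the unit sphere and continuity of $z$, there is an interval $I\subset[0,T-c]$ of length $c$ on which
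$$|e^\top L(z(T)-z(t))|\ge c.$$
Here $c$ does not depend on $e$. On $\Omega_n$ and for $t\in I$, we have $|e^\top y|\ge cn$ and $|y|\le Kn$. Hence
$$|M(t)y|\ge\frac{y^\top M(0)y}{|y|}\ge c\tau,\qquad\|M(t)\|\le\frac{K\tau}n.$$
The $\eta_\ell$ span $\mathbb R^m$, so $\max_\ell|\theta_\ell|\ge c\tau$. It follows that, on $\Omega_n$,
$$\int_I\sum_\ell\lambda_\ell\omega_\ell^2\,dt\ge2c_0n\min(\tau,1)^2 \tag{B.2}$$
for a constant $c_0>0$.

*Step 2: the case $\tau>n^{-1/4}$.* The process
$$Z_t=\exp\sum_\ell\Big(\tfrac12\int_0^t\theta_\ell\,dR_\ell-\int_0^t\lambda_\ell\omega_\ell\Big)$$
is a nonnegative $\mathbb P$-local martingale on $[0,T)$ with $Z_0=1$. The maximal inequality gives $\mathbb P^h(\sup_tZ_t>n/h_0)\le1/n$. Since $e^{\theta_\ell}-1=2\omega_\ell+\omega_\ell^2$,
$$\log\Lambda_t=2\log Z_t-\int_0^t\sum_\ell\lambda_\ell\omega_\ell^2.$$
Let $t\uparrow T$ and use (B.2). The claim follows because $n\min(\tau,1)^2\ge\sqrt n$, whereas $\log(n/h_0)=O(\log n)$.

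*Step 3: the case $\tau\le n^{-1/4}$.* Put $s_1=(\log n)^2/n$ and $s_2=1/(n\log n)$. With $\mathbb P^h$-probability tending to one,
$$Y(s)\le Kns\ \text{ for all }s\in[s_1,T],\qquad Y(s_2)=0. \tag{B.3}$$
For the first assertion, Poisson tail bounds at the dyadic multiples of $s_1$ give a failure probability under $\mathbb P$ that is smaller than every power of $n$. The second assertion follows from Lemma B.1. We work on the intersection of (B.3), $A$ and $\Omega_n$.

The times with $s\le s_2$ contain no jump, so they contribute at most $Kns_2=o(1)$ to $\log\Lambda$. For $s_2\le s\le s_1$, (B.1) gives $|\theta_\ell|\le K\tau(\log n)^3$. These times contribute at most $K\tau(\log n)^5=o(1)$.

For $s\ge s_1$, we have $|y|\le Kns$. By (B.1), $|\omega_\ell|\le K\tau$. Define $Z^h$ like $Z$, with $\lambda_\ell^h$ in place of $\lambda_\ell$. It is a nonnegative $\mathbb P^h$-local martingale, and at $t=T-s_1$,
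$$\log\Lambda_t=2\log Z^h_t+2\int_0^t\sum_\ell(\lambda^h_\ell-\lambda_\ell)\omega_\ell-\int_0^t\sum_\ell\lambda_\ell\omega_\ell^2.$$

Let $\kappa>1$. Apply Markov's inequality to $Z_t^h$ and to the integral in Lemma B.2, and use (B.2). Outside an event of $\mathbb P^h$-probability $K/\kappa+o(1)$,
$$\log\Lambda\le2\log\kappa+K\kappa\tau\sqrt n-2c_0n\tau^2+o(1)\le K\kappa^2-c_0n\tau^2.$$
All estimates are uniform in the guide. Taking $\kappa$ large completes the proof. ∎

*Proof of Theorem 5.3.* Constants may now depend on $C$. Put $\sigma=(1+ns)^{1/2}$. The vectors $\zeta_\ell(t)$ span $\mathbb R^m$ for $t$ near $T$, so $\Sigma(t)\succeq c\sigma^2I$.

Let $\mathcal Ag/g=\partial_t\log g+\sum_\ell\lambda_\ell(e^{\theta_\ell}-1)$. Summing the changes of $\log g$ along a path in $A$ gives
$$W=\frac{g(0,x_0)}{h_0\,g(T,X(T))}\exp\int_0^T\frac{\mathcal Ag}g\,dt\le K\exp\int_0^T\frac{\mathcal Ag}g\,dt. \tag{B.4}$$
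The inequality uses $g(0,x_0)\le Kn^{-m/2}$, $g(T,X(T))=(\det C)^{-1/2}$ and Proposition 2.3.

We first bound the residual $y$. On $\Omega_n$, Taylor's formula gives
$$\varrho:=\sum_\ell\lambda_\ell\zeta_\ell-\partial_ty=G\Big(\sum_\ell\lambda_\ell\xi_\ell-nb(z)-Db(z)(X-nz)\Big)=O(n^{1/5}).$$
Let $Z(t)=\sum_\ell\int_0^t\zeta_\ell\,(dR_\ell-\lambda_\ell\,dt')$. On $A$ we have $y(T,X(T))=0$. Therefore, on $A\cap\Omega_n$,
$$y(t,X(t))=Z(T)-Z(t)+O(sn^{1/5}).$$

For $i\ge0$ and $\kappa>1$, consider the event that $|Z(T)-Z(t)|>\kappa2^{0.55i}$ at some time with $s\le2^i/n$. By (A.1) and Lemma B.1, its $\mathbb P^h$-probability is at most
$$K_q\,2^{(m+1)i}(\kappa2^{0.05i})^{-q/2}.$$
Take $q$ large, sum over $i$, and then take $\kappa$ large. With $\mathbb P^h$-probability at least $1-\varepsilon$, the event $\Omega_n$ holds and $|y(t,X(t))|\le K_\varepsilon\sigma^{1.1}$ for all $t$.

On this event, $w=\Sigma^{-1}y$ satisfies $|w|\le K_\varepsilon\sigma^{-0.9}$. The tilts are $\theta_\ell=\zeta_\ell^\top w-\frac12\zeta_\ell^\top\Sigma^{-1}\zeta_\ell$. Differentiating (5.2) gives
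$$\begin{aligned}\frac{\mathcal Ag}g={}&w^\top\varrho+\frac12\sum_\ell\big(\lambda_\ell-n\beta_\ell(z)\big)\big((\zeta_\ell^\top w)^2-\zeta_\ell^\top\Sigma^{-1}\zeta_\ell\big)\\&+\sum_\ell\lambda_\ell\Big(e^{\theta_\ell}-1-\theta_\ell-\tfrac12(\zeta_\ell^\top w)^2\Big).\end{aligned}$$
Consequently,
$$\Big|\frac{\mathcal Ag}g\Big|\le K_\varepsilon\big(n^{0.2}\sigma^{-0.9}+n^{0.6}\sigma^{-1.8}+n\sigma^{-2.7}\big).$$
The time integrals of these three terms are $O(n^{-0.25})$, $O(n^{-0.3})$ and $O(1)$. The theorem follows from (B.4). ∎
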